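# Chords, Arcs and the Saddle Point Method for Harmonic Maps into Plane Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu, Tai and Winther analyzed a piecewise linear saddle point method for harmonic maps from a plane polygon into a smooth closed convex curve. We give a short proof of their main results, for shape regular, quasi-uniform meshes of sufficiently small size $h$. The linearized discrete problem is uniformly well-posed in a neighborhood of radius $\log^{-2}(h^{-1})$ of any Lipschitz harmonic map and its multiplier. If the map also belongs to $H^2$, the nonlinear discrete problem has a locally unique solution with error $O(h)$ in $H^1\times H^{-1}$. The proof rests on the fact that the squared lengths of a chord and of its arc differ only at fourth order. It uses no implicit function theorem, and it gives uniqueness in a maximum norm ball whose radius does not depend on $h$.

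**Key words:** harmonic maps, nodal constraints, saddle point problems, arc length, error estimates.

## 1 Introduction

Error estimates for nonlinear saddle point problems are usually derived in two stages. One shows that the linearized discrete problem is uniformly stable, and then passes to the nonlinear problem by a quantitative implicit function theorem. If the constraint set has a convenient parametrization, it can be much easier to study the energy in that parametrization and to recover the multiplier afterwards. This paper follows the second route for harmonic maps into a curve.

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygonal domain, and let $\mathcal M=\{F=0\}\subset\mathbb R^2$ be a smooth closed curve. A harmonic map $u$ is a critical point of

$$
E(v)=\frac12\int_\Omega|\nabla v|^2\,dx \tag{1.1}
$$

among maps $v:\Omega\to\mathcal M$ with prescribed boundary values. The constraint $F(u)=0$ has a Lagrange multiplier $\lambda$. In the method considered here both $u$ and $\lambda$ are approximated by piecewise linear functions, and the constraint is imposed at the nodes.

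For convergence results without rates for nodal constraints we refer to [1, 2]. Hu, Tai and Winther [10] proved two results for uniformly convex $F$ and fine quasi-uniform meshes. If $u\in W^{1,\infty}$, the linearized discrete problem is uniformly stable within a distance of order $\log^{-2}(h^{-1})$ of the solution [10, Theorems 4.1, 4.2 and 5.2]. If in addition $u\in H^2$, there is a unique discrete solution in such a neighborhood, and its error in $H^1\times H^{-1}$ is $O(h)$ [10, Theorem 5.3]. Their proof establishes coercivity for the continuous problem and transfers it to the discrete tangent spaces. It then combines an inf–sup condition, a Lipschitz bound for the derivative and a residual bound in the implicit function theorem. The shortest earlier proof known to us is that of Bartels, Palus and Wang [3]. It follows the same plan for stable harmonic maps into spheres, also on three dimensional domains, and outlines the extension to other hypersurfaces.

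Our contribution is a more elementary proof of both results of [10], with no additional hypothesis. The discrete energy is a weighted sum of squared chords of $\mathcal M$. Replacing each chord by its arc gives the quadratic energy of the scalar Laplace equation, and the error is of fourth order on each edge. Existence, uniqueness and the error bound then follow by minimizing over a cube. This argument needs neither linear saddle point theory nor a comparison of continuous and discrete tangent spaces. It also gives uniqueness in a mesh independent maximum norm ball, with no condition on the multiplier. The same expansion of the energy supplies the coercivity needed for the linearized problem. We use that the target is a curve, and we do not recover the higher dimensional results of [3].

Several of the ideas are borrowed. Writing a circle valued harmonic map in terms of a harmonic phase is classical, cf. [4], and the coercivity identity in [10, Theorem 3.2] is an infinitesimal form of this. For the circle, replacing chords by arcs is the spin wave approximation of the XY model, cf. [11]. Error estimates by minimization over a restricted set appear in [8, 9], for elements that satisfy the constraint everywhere. The multiplier free form of the discrete equations is standard, cf. [2]. The normal test functions that we use for the multiplier and for the inf–sup condition come from [10, Theorem 4.2].

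Section 2 fixes the setting and lists the finite element estimates that we use. Section 3 contains the expansion of the energy. The linearized problem is treated in Section 4 and the nonlinear problem in Section 5. These two sections are independent, so Section 5 can be read directly after Section 3.

## 2 Notation and preliminaries

We write $\langle\cdot,\cdot\rangle$ for the $L^2(\Omega)$ inner product and the duality pairing that extends it. The norm and seminorm of $H^m$ are $\|\cdot\|_m$ and $|\cdot|_m$. The norms of $H^{-1}=(H^1_0)^*$, $L^\infty$ and $W^{1,\infty}$ are $\|\cdot\|_{-1}$, $\|\cdot\|_\infty$ and $\|\cdot\|_{1,\infty}$. Boldface marks spaces of $\mathbb R^2$ valued functions. Poincaré's inequality is used without comment.

We assume that $F:\mathbb R^2\to\mathbb R$ is smooth, that $\mathcal M=\{F=0\}$ is compact and connected, and that the gradient $DF$ does not vanish on $\mathcal M$. This holds in the setting of [10], where $F$ is uniformly convex and has a negative minimum. The domain need not be convex or simply connected. Throughout, $(u,\lambda)\in\mathbf W^{1,\infty}\times L^\infty$ is a fixed solution of

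$$
\langle\nabla u,\nabla v\rangle+\langle DF(u)\cdot v,\lambda\rangle=0\quad(v\in\mathbf H^1_0),\qquad F(u)=0\ \text{ in }\Omega. \tag{2.1}
$$

Consider a shape regular, quasi-uniform family of triangulations of $\Omega$ with mesh size $h$, and put $\ell=\log(h^{-1})$. We assume $\ell\ge1$. Positive constants $c,C$ may depend on $\Omega$, $F$, $(u,\lambda)$ and the mesh family, but not on $h$.

Let $V_h$ be the space of continuous piecewise linear functions, with nodal basis $\{\chi_p\}$, and let $V_{h,0}=V_h\cap H^1_0$. Let $\pi_h$ be the nodal interpolation operator, let $P_h$ be the $L^2$ projection onto $V_{h,0}$, and set $\mathbf V_{h,g}=\pi_hu+\mathbf V_{h,0}$. The discrete problem of [10] is to find $(u_h,\lambda_h)\in\mathbf V_{h,g}\times V_{h,0}$ such that

$$
\begin{aligned}
\langle\nabla u_h,\nabla v\rangle+\langle\pi_h[DF(u_h)\cdot v],\lambda_h\rangle&=0, && v\in\mathbf V_{h,0},\\
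\langle\pi_hF(u_h),\mu\rangle&=0, && \mu\in V_{h,0}.
\end{aligned} \tag{2.2}
$$

We use the following standard estimates, cf. [6, Chapter 4] and [5]. In the first one, $T$ is any triangle of the mesh.

$$
\|z-\pi_hz\|_{1,T}\le Ch|z|_{2,T},\qquad \|\pi_hz\|_{1,\infty}\le C\|z\|_{1,\infty}, \tag{2.3}
$$

$$
\|P_hf\|_1+h^{-1}\|f-P_hf\|_0\le C\|f\|_1,\qquad f\in H^1_0, \tag{2.4}
$$

$$
\|v\|_{1,\infty}\le Ch^{-1}\|v\|_1,\qquad \|v\|_\infty\le C\ell^{1/2}\|v\|_1,\qquad v\in V_h. \tag{2.5}
$$

By duality, (2.4) gives $\|\lambda-P_h\lambda\|_{-1}\le Ch$.

The mesh has $O(h^{-2})$ edges. For an edge $e=pq$ put

$$
\delta_ev=v(p)-v(q),\qquad |v|_e=|v(p)|+|v(q)|,\qquad k_e=-\langle\nabla\chi_p,\nabla\chi_q\rangle .
$$

Then $|k_e|\le C$. The sign of $k_e$ will play no role. For $v\in V_h$ we have

$$
|v|_1^2=\sum_ek_e|\delta_ev|^2. \tag{2.6}
$$

Indeed, the corresponding identity holds on each triangle, because the element stiffness matrix is symmetric and has zero row sums. Scaling gives the uniform equivalences

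$$
|v|_1^2\simeq\sum_e|\delta_ev|^2,\qquad \|v\|_0^2\simeq h^2\sum_e|v|_e^2,\qquad v\in V_h. \tag{2.7}
$$

Finally, for $z\in W^{1,\infty}$ and $v\in V_h$,

$$
\|\pi_h(zv)\|_1+h^{-1}\|\pi_h(zv)-zv\|_0\le C\|z\|_{1,\infty}\|v\|_1 . \tag{2.8}
$$

This follows from (2.7), the product rule $|\delta_e(zv)|\le|z|_e|\delta_ev|+|v|_e|\delta_ez|$, and the identity $\pi_h(zv)-zv=\sum_pv(p)(z(p)-z)\chi_p$.

## 3 The discrete energy in arc length

Let $L$ be the length of $\mathcal M$, and let $\gamma:\mathbb R\to\mathcal M$ be an $L$-periodic parametrization by arc length. Put $n=DF(\gamma)/|DF(\gamma)|^2$. Then

$$
|\gamma'|=1,\qquad \gamma'\cdot\gamma''=0,\qquad DF(\gamma)\cdot\gamma'=0,\qquad DF(\gamma)\cdot n=1 .
$$

We can write $u=\gamma(\theta)$ with a Lipschitz map $\theta:\overline\Omega\to\mathbb R/L\mathbb Z$. On each triangle, and on each disc in $\Omega$, this map has a real valued Lipschitz branch, unique up to a multiple of $L$. Formulas involving $\theta$ are read in such a branch. In particular $\nabla\theta$, $\nabla\pi_h\theta$ and $\delta_e\theta$ are well defined, and $|\delta_e\theta|\le Ch$.

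Since $\nabla u=\gamma'(\theta)(\nabla\theta)^t$, the choice $v=\psi\gamma'(\theta)$ in (2.1) gives

$$
\langle\nabla\theta,\nabla\psi\rangle=0,\qquad\psi\in H^1_0 . \tag{3.1}
$$

For $\phi\in V_{h,0}$ we set

$$
U(\phi)=\pi_h\gamma(\theta+\phi),\qquad J(\phi)=E(U(\phi)),
$$

and we define $\Lambda(\phi)\in V_{h,0}$ by

$$
\langle\Lambda(\phi),\psi\rangle=-\langle\nabla U(\phi),\nabla\pi_h[\psi\,n(\theta+\phi)]\rangle,\qquad\psi\in V_{h,0}. \tag{3.2}
$$

**Lemma 3.1** *The solutions of (2.2) are exactly the pairs $(U(\phi),\Lambda(\phi))$ with $J'(\phi)=0$. More precisely, for any $\phi,\mu\in V_{h,0}$, the pair $(U(\phi),\mu)$ is a solution if and only if $J'(\phi)=0$ and $\mu=\Lambda(\phi)$.*

*Proof.* Since $\pi_hF(u_h)\in V_{h,0}$, the second equation of (2.2) says that all nodal values of $u_h$ lie on $\mathcal M$. Equivalently, $u_h=U(\phi)$ for some $\phi\in V_{h,0}$.

For any such $\phi$, the fields $\pi_h[\psi\gamma'(\theta+\phi)]$ and $\pi_h[\psi\,n(\theta+\phi)]$ with $\psi\in V_{h,0}$ span $\mathbf V_{h,0}$. Tested with a field of the first kind, the first equation of (2.2) reads $J'(\phi)\psi=0$. Tested with a field of the second kind, it reads $\langle\lambda_h-\Lambda(\phi),\psi\rangle=0$. □

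The next theorem contains all that we need to know about $J$. We put $\varepsilon_h=\|\nabla\theta-\nabla\pi_h\theta\|_0$.

**Theorem 3.1** *Let $\phi,\psi\in V_{h,0}$. There is an $r>0$, independent of $h$, such that*

$$
J'(\phi)\phi\ge\tfrac12|\phi|_1^2-(\varepsilon_h+Ch^2)|\phi|_1\qquad\text{if }\|\phi\|_\infty\le r. \tag{3.3}
$$

*For each $K\ge0$ there is an $h_K>0$ such that*

$$
J''(\phi)(\psi,\psi)\ge\tfrac12|\psi|_1^2\qquad\text{if }|\phi|_1\le Kh\text{ and }h\le h_K. \tag{3.4}
$$

Both estimates come from a comparison of chords and arcs.

**Lemma 3.2** *There is a smooth function $b$ on $\mathbb R^2$, bounded together with each of its derivatives, such that*

$$
|\gamma(s)-\gamma(t)|^2=(s-t)^2-(s-t)^4\,b(s,t).
$$

*Proof.* Let $\tau(\xi)=\gamma'(t+\xi(s-t))$. Then $\gamma(s)-\gamma(t)=(s-t)\int_0^1\tau\,d\xi$. Square this and use $\tau(\xi)\cdot\tau(\eta)=1-\frac12|\tau(\xi)-\tau(\eta)|^2$. The identity follows with

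$$
b(s,t)=\frac12\int_0^1\!\!\int_0^1\Big|\int_\xi^\eta\gamma''(t+\zeta(s-t))\,d\zeta\Big|^2d\xi\,d\eta .
$$

The bounds hold because $\gamma$ is smooth and periodic. □

*Proof of Theorem 3.1.* For $e=pq$ let $d_e=\delta_e(\theta+\phi)$ and $b_e=b\big((\theta+\phi)(p),(\theta+\phi)(q)\big)$. By Lemma 3.2 and (2.6), applied triangle by triangle,

$$
J(\phi)=\tfrac12\|\nabla\pi_h\theta+\nabla\phi\|_0^2-R(\phi),\qquad R(\phi)=\tfrac12\sum_ek_e\,d_e^4\,b_e . \tag{3.5}
$$

In the direction $\psi$, the derivative of $d_e$ is $\delta_e\psi$, and the first two derivatives of $b_e$ are bounded by $C|\psi|_e$ and $C|\psi|_e^2$. Hence

$$
|R'(\phi)\psi|\le C\sum_e\big(|d_e|^3|\delta_e\psi|+d_e^4|\psi|_e\big), \tag{3.6}
$$

$$
|R''(\phi)(\psi,\psi)|\le C\sum_e\big(d_e^2|\delta_e\psi|^2+d_e^4|\psi|_e^2\big). \tag{3.7}
$$

In both sums $|d_e|\le Ch+|\delta_e\phi|$.

Suppose that $\|\phi\|_\infty\le r\le1$, so that $|\delta_e\phi|\le|\phi|_e\le2r$. Then (3.6), the Cauchy–Schwarz inequality and (2.7) give

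$$
|R'(\phi)\phi|\le C\sum_e\big(h^3|\delta_e\phi|+h^4|\phi|_e+r^2|\delta_e\phi|^2\big)\le Ch^2|\phi|_1+Cr^2|\phi|_1^2 .
$$

By (3.5) and (3.1),

$$
J'(\phi)\phi=|\phi|_1^2+\langle\nabla\pi_h\theta-\nabla\theta,\nabla\phi\rangle-R'(\phi)\phi .
$$

Choosing $r$ with $Cr^2\le\frac12$ proves (3.3).

Suppose next that $|\phi|_1\le Kh$. By (2.7) we have $|\delta_e\phi|\le CKh$, and so $|d_e|\le C_Kh$ on every edge. Now (3.7) and (2.7) give $|R''(\phi)(\psi,\psi)|\le C_Kh^2|\psi|_1^2$, which proves (3.4). □

It remains to relate the size of $\phi$ to the errors in the original unknowns.

**Lemma 3.3** *If $\phi\in V_{h,0}$ and $|\phi|_1\le Kh$, then*

$$
\|U(\phi)-u\|_1+\|\Lambda(\phi)-\lambda\|_{-1}\le C_K\big(h+\|u-\pi_hu\|_1\big).
$$

*Proof.* By (2.5), $\|\phi\|_{1,\infty}\le C_K$. The functions $z=\int_0^1\gamma'(\theta+t\phi)\,dt$ and $m=n(\theta+\phi)$ are therefore bounded by $C_K$ in $\mathbf W^{1,\infty}$. Since $U(\phi)-\pi_hu=\pi_h(\phi z)$, the bound for $U(\phi)-u$ follows from (2.8).

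Let $f\in H^1_0$ with $\|f\|_1=1$, and put $v=\pi_h[(P_hf)m]\in\mathbf V_{h,0}$. By (2.4) and (2.8), $\|v\|_1\le C_K$ and $\|v-fm\|_0\le C_Kh$. Also $\|m-n(\theta)\|_0\le C\|\phi\|_0\le C_Kh$. Hence

$$
\|v-f\,n(\theta)\|_{L^1}\le C_Kh .
$$

By (3.2), $\langle\Lambda(\phi),f\rangle=\langle\Lambda(\phi),P_hf\rangle=-\langle\nabla U(\phi),\nabla v\rangle$. Adding (2.1) and using $DF(u)\cdot n(\theta)=1$, we obtain

$$
\langle\Lambda(\phi)-\lambda,f\rangle=\langle\nabla(u-U(\phi)),\nabla v\rangle+\langle\lambda DF(u),\,v-f\,n(\theta)\rangle .
$$

Since $\lambda DF(u)$ is bounded, the right hand side is at most $C_K(\|u-U(\phi)\|_1+h)$. □

## 4 Stability of the linearized discrete problem

In this section $u$ is only assumed to be Lipschitz. For $(\hat u,\hat\lambda)\in\mathbf V_{h,g}\times V_{h,0}$ and $v,w\in\mathbf V_{h,0}$ define

$$
\hat a(v,w)=\langle\nabla v,\nabla w\rangle+\langle\pi_h[D^2F(\hat u)v\cdot w],\hat\lambda\rangle,\qquad \hat Bv=\pi_h[DF(\hat u)\cdot v].
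$$

Given $f\in\mathbf H^{-1}$ and $\sigma\in H^1_0$, the linearization of (2.2) at $(\hat u,\hat\lambda)$ asks for $(v,\mu)\in\mathbf V_{h,0}\times V_{h,0}$ such that

$$
\begin{aligned}
\hat a(v,w)+\langle\hat Bw,\mu\rangle&=\langle f,w\rangle, && w\in\mathbf V_{h,0},\\
\langle\hat Bv,\eta\rangle&=\langle\sigma,\eta\rangle, && \eta\in V_{h,0}.
\end{aligned} \tag{4.1}
$$

**Theorem 4.1** *In the setting of Section 2 there are $h_0,\beta,C>0$ with the following property. If $h\le h_0$ and*

$$
\|\hat u-\pi_hu\|_1+\|\hat\lambda-P_h\lambda\|_{-1}\le\ell^{-2}, \tag{4.2}
$$

*then*

$$
\hat a(v,v)\ge\beta\|v\|_1^2\qquad\text{for }v\in\mathbf V_{h,0}\text{ with }\hat Bv=0, \tag{4.3}
$$

$$
\sup_{0\ne v\in\mathbf V_{h,0}}\frac{\langle\hat Bv,\mu\rangle}{\|v\|_1}\ge\beta\|\mu\|_{-1}\qquad\text{for }\mu\in V_{h,0}. \tag{4.4}
$$

*Moreover, (4.1) has a unique solution, and $\|v\|_1+\|\mu\|_{-1}\le C(\|f\|_{-1}+\|\sigma\|_1)$.*

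Let $a$ and $B$ denote $\hat a$ and $\hat B$ at the particular pair $(\pi_hu,\Lambda(0))$. We will see that on the kernel of $B$ the form $a$ is just $J''(0)$. The following lemma reduces the theorem to this pair.

**Lemma 4.1** *If (4.2) holds, then for all $v,w\in\mathbf V_{h,0}$,*

$$
\|(\hat B-B)v\|_1\le C\ell^{-1/2}\|v\|_1,\qquad|(\hat a-a)(v,w)|\le C\ell^{-1/2}\|v\|_1\|w\|_1 .
$$

*Proof.* We first show that $\|u-\pi_hu\|_1^2\le Ch$. Let $d(x)$ be the distance from $x$ to $\partial\Omega$. The strip $\{d<t\}$ has area at most $Ct$. By (3.1) the components of $\nabla\theta$ are bounded harmonic functions, so their gradients are bounded by $C/d$. The same bound then holds for the second derivatives of $u=\gamma(\theta)$. By (2.3), the triangles that meet $\{d<h\}$ contribute at most $Ch$ to $\|u-\pi_hu\|_1^2$, and the others at most $Ch^2\int_{\{d\ge h\}}d^{-2}\,dx\le Ch$.

Lemma 3.3 with $\phi=0$ and (4.2) now give

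$$
\|\hat\lambda-\Lambda(0)\|_{-1}\le\ell^{-2}+Ch^{1/2}\le C\ell^{-2},\qquad\|\hat\lambda\|_{-1}\le C . \tag{4.5}
$$

The product rule for $\delta_e$, together with (2.7) and (2.5), shows that

$$
\|\pi_h(yz)\|_1\le C\ell^{1/2}\|y\|_1\|z\|_1,\qquad y,z\in V_h . \tag{4.6}
$$

The functions $u_t=\pi_hu+t(\hat u-\pi_hu)$, $0\le t\le1$, are uniformly bounded in $\mathbf H^1\cap\mathbf L^\infty$. Let $\Phi$ be an entry of $DF$ or $D^2F$. Then $|\delta_eD\Phi(u_t)|\le C|\delta_eu_t|$, so $\|\pi_hD\Phi(u_t)\|_1\le C$ by (2.7). Thus (4.6) yields

$$
\|\pi_h[\Phi(\hat u)-\Phi(u)]\|_1\le\int_0^1\|\pi_h[D\Phi(u_t)\cdot(\hat u-\pi_hu)]\|_1\,dt\le C\ell^{-3/2}. \tag{4.7}
$$

One more application of (4.6) gives the bound for $\hat B-B$. Finally,

$$
(\hat a-a)(v,w)=\langle\pi_h[(D^2F(\hat u)-D^2F(u))v\cdot w],\hat\lambda\rangle+\langle\pi_h[D^2F(u)v\cdot w],\hat\lambda-\Lambda(0)\rangle .
$$

By (4.5)–(4.7) and (2.8), the absolute value of this is at most $C(\ell\cdot\ell^{-3/2}+\ell^{1/2}\cdot\ell^{-2})\|v\|_1\|w\|_1$. □

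*Proof of Theorem 4.1.* For $\psi\in V_{h,0}$ put $S\psi=\pi_h[\psi\,n(\theta)]$. Then $BS\psi=\psi$, and by (2.8) both $B$ and $S$ are uniformly bounded in the $H^1$ norm.

The form $a$ is uniformly bounded as well. For an interior node $p$, (3.2) and the bilinear form of (2.6) give

$$
\langle\Lambda(0),\chi_p\rangle=-\sum_{e=pq}k_e\,(u(p)-u(q))\cdot n(\theta(p)),
$$

where the sum is over the edges at $p$. Since $\gamma'\cdot n=0$, this is $O(h^2)$ by Taylor's formula. The second term of $a(v,w)$ is therefore bounded by $Ch^2\sum_p|v(p)||w(p)|\le C\|v\|_0\|w\|_0$.

Now let $Bz=0$. Then $z=\pi_h[\psi\gamma'(\theta)]$ for some $\psi\in V_{h,0}$, and $\|z\|_1\le C|\psi|_1$ by (2.8). Differentiating $F(\gamma)=0$ twice, and using that $\gamma''$ is normal, we get $\gamma''=-(D^2F(\gamma)\gamma'\cdot\gamma')\,n$. Hence (3.2) and (3.4) give

$$
a(z,z)=|z|_1^2+\langle\nabla\pi_hu,\nabla\pi_h[\psi^2\gamma''(\theta)]\rangle=J''(0)(\psi,\psi)\ge c\|z\|_1^2 .
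$$

If $\hat Bv=0$, we apply this to $z=v-SBv$. Since $z-v=S(\hat B-B)v$, Lemma 4.1 gives $\|z-v\|_1\le C\ell^{-1/2}\|v\|_1$ and

$$
\hat a(v,v)\ge a(z,z)-C\ell^{-1/2}\|v\|_1^2\ge(c-C\ell^{-1/2})\|v\|_1^2 .
$$

This proves (4.3) for small $h$.

Given $\mu\in V_{h,0}$, choose $\varphi\in H^1_0$ with $\|\varphi\|_1=1$ and $\langle\varphi,\mu\rangle=\|\mu\|_{-1}$. Then $v=SP_h\varphi$ satisfies $\|v\|_1\le C$ and

$$
\langle\hat Bv,\mu\rangle=\|\mu\|_{-1}+\langle(\hat B-B)v,\mu\rangle\ge(1-C\ell^{-1/2})\|\mu\|_{-1}.
$$

This proves (4.4) for small $h$.

For the last assertion we use Brezzi's theorem [7]. It states that a system of the form (4.1) on a pair of Hilbert spaces is uniquely solvable if its two bilinear forms are bounded and satisfy (4.3) and (4.4). The norm of the solution operator is then bounded in terms of $\beta$ and the bounds of the forms. Here the spaces are $(\mathbf V_{h,0},\|\cdot\|_1)$ and $(V_{h,0},\|\cdot\|_{-1})$, and the forms are uniformly bounded by Lemma 4.1 and the bounds for $a$ and $B$. □

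## 5 The nonlinear discrete problem

We now turn to (2.2) itself. The proof uses only Sections 2 and 3.

**Theorem 5.1** *In the setting of Section 2, assume that $u\in\mathbf H^2\cap\mathbf W^{1,\infty}$. There are $\rho,h_0,C>0$ such that, for $h\le h_0$, problem (2.2) has exactly one solution $(u_h,\lambda_h)\in\mathbf V_{h,g}\times V_{h,0}$ with $\|u_h-\pi_hu\|_\infty\le\rho$. This solution satisfies*

$$
\|u_h-u\|_1+\|\lambda_h-\lambda\|_{-1}\le Ch . \tag{5.1}
$$

*Proof.* Since $\nabla\theta=(\nabla u)^t\gamma'(\theta)\in\mathbf H^1$, (2.3) gives $\varepsilon_h\le Ch$. Let $Q=\{\phi\in V_{h,0}:\|\phi\|_\infty\le r\}$. By (3.3) there is a $K$, independent of $h$, such that

$$
\phi\in Q\ \text{ and }\ J'(\phi)\phi\le0\qquad\text{imply}\qquad|\phi|_1\le Kh . \tag{5.2}
$$

Let $\phi_h$ minimize $J$ over the compact cube $Q$. As $t\phi_h\in Q$ for $0\le t\le1$, we have $J'(\phi_h)\phi_h\le0$. Hence $|\phi_h|_1\le Kh$, and $\|\phi_h\|_\infty\le Ch\ell^{1/2}$ by (2.5). For small $h$ the minimizer is therefore an interior point of $Q$, and $J'(\phi_h)=0$. By Lemma 3.1, the pair $(u_h,\lambda_h)=(U(\phi_h),\Lambda(\phi_h))$ solves (2.2). Lemma 3.3 and (2.3) give (5.1).

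Choose $\rho>0$ so that any two points of $\mathcal M$ at distance at most $\rho$ are joined by an arc of length at most $r$. For small $h$ we have $\|u_h-\pi_hu\|_\infty\le\|\phi_h\|_\infty\le\rho$.

Let $(w,\mu)$ be any solution of (2.2) with $\|w-\pi_hu\|_\infty\le\rho$. The nodal values of $w$ lie on $\mathcal M$, so the choice of $\rho$ gives $w=U(\phi)$ with $\phi\in Q$. By Lemma 3.1, $J'(\phi)=0$ and $\mu=\Lambda(\phi)$. By (5.2), both $\phi$ and $\phi_h$ are critical points of $J$ in the ball $\{|\psi|_1\le Kh\}$. On this ball $J$ is strictly convex by (3.4). Hence $\phi=\phi_h$. □

**Remark 5.1** Theorem 5.1 contains [10, Theorem 5.3], where uniqueness is obtained in an $\mathbf H^1\times H^{-1}$ ball of radius $c\ell^{-2}$ about $(\pi_hu,P_h\lambda)$. For small $h$ that ball contains $(u_h,\lambda_h)$ by (5.1). By (2.5), our uniqueness statement covers all pairs $(w,\mu)$ with $\|w-\pi_hu\|_1\le c'\ell^{-1/2}$ and arbitrary $\mu$, and for small $h$ this set includes that ball. □
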